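\documentclass[11pt]{IEEEtran}
\onecolumn
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\mP}{\mathbb{P}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\tP}{\widetilde{\mathbb{P}}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\WADD}{\mathrm{WADD}}
\newcommand{\WARL}{\mathrm{WARL}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\allowdisplaybreaks

\begin{document}
\title{A Short Proof of Optimality for Quickest Anomaly Detection
With Unlabeled Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fusion center receives the samples of a heterogeneous sensor network in an
unknown, time-varying order, and must detect an anomaly that affects one
sensor. Sun and Zou showed that a generalized mixture CuSum algorithm is
second-order asymptotically optimal when the anomaly is static, and that a
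weighted mixture CuSum algorithm is first-order asymptotically optimal when it
moves. A short, self-contained proof of both results is given. The main step
is a non-asymptotic lower bound on the delay, obtained by applying the
Cauchy--Schwarz inequality to a sum of square roots of likelihood ratios. It
replaces both the exact optimality of CuSum and the asymptotic information
bound on which earlier proofs rely. Both optimality results are obtained
without second moments. Under the second-moment assumption of Sun and Zou, the
weighted mixture CuSum is further shown to be second-order optimal.
\end{abstract}

\section{Introduction}

Sensors that save bandwidth or protect privacy may report their measurements
without their identities. The fusion center then sees each round of samples
only up to a permutation, and cannot keep a cumulative sum (CuSum) statistic
for each sensor. Sun and Zou \cite{sunzou} studied quickest detection in this
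model, for an anomaly that either stays at one unknown sensor (static) or moves
arbitrarily (dynamic). Their main results are the asymptotic optimality of one
mixture CuSum algorithm for each case.

In this paper, we give a simpler proof of these results. The model, the
algorithms and the thresholds are those of \cite{sunzou}, and our
Theorems~1--6 correspond to the theorems with the same numbers there. No result
from change detection theory is assumed. The optimality proofs use only
standard probability: optional stopping, Wald's identity, and the inequalities
of Jensen and Cauchy--Schwarz.

\subsection{Contributions and Major Challenges}

The first challenge is the lower bound. Second-order optimality needs a
remainder of $O(1)$, which is usually obtained by solving an optimal stopping
problem and then analyzing its solution by renewal theory. We observe instead
that the square roots of the likelihood ratios for different change points are
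almost orthogonal, even when evaluated at a stopping time. One second-moment
computation (Lemma~\ref{lem:key}) then gives
\[
\text{delay}\;\ge\;\frac{1}{I}\Big(\log\gamma-\log\frac{1+\rho}{1-\rho}\Big)-1
\]
for every stopping time whose mean time to false alarm is at least $\gamma$.
Here $I$ is the Kullback--Leibler (KL) divergence and $\rho$ is the
Bhattacharyya coefficient of the two distributions. This bound serves both the
static and the dynamic case. It involves only conditional averages of the
delay, so the unknown labels and trajectory are removed by integrating one
linear inequality. No supremum has to be exchanged with an essential supremum.

The second challenge is the upper bound, since a moving anomaly produces
increments that are not identically distributed. One concave potential function
handles both cases and both orders of approximation (Lemma~\ref{lem:passage}).

The proof also yields more than is stated in \cite{sunzou}. In the dynamic
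case, the second-moment assumption made in \cite[Appendix~F]{sunzou} is not
needed for first-order optimality, and with it the algorithm is second-order
optimal. In the static case, second-order optimality needs no second moment.
The expansion $\log\gamma/I^*+O(1)$ in \cite[Theorem~2]{sunzou} does need one,
although none is listed there, and we identify the exact condition.

\subsection{Related Work}

Mixing over labels goes back to Chen and Wang \cite{chenwang} for hypothesis
testing and to Sun, Zou, Zhang and Li \cite{szzl} for change detection.
Randomizing the trajectory and choosing the weights that minimize the KL
divergence are ideas of Rovatsos, Moustakides and Veeravalli \cite{rmv}, who
proved first-order optimality for a moving anomaly with labeled samples. We keep
these ideas. The proofs in \cite{sunzou,szzl,rmv} reduce the problem to one
with two known distributions, and then invoke the classical theory.

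In that theory, the first-order lower bound is due to Lorden \cite{lorden71}.
Its usual proof is Lai's \cite{lai}, which combines time blocks, a truncated
change of measure and a law of large numbers; Ram and Ramdas \cite{ramramdas}
give a recent version. This argument leaves a remainder $o(\log\gamma)$. The
closest second-order result is that of Fellouris and Sokolov \cite{fs}, for
finitely many post-change distributions with square-integrable log-likelihood
ratios. Their lower bound combines the exact optimality theorem of Moustakides
\cite{moustakides} with renewal approximations for the CuSum. See \cite{survey}
for a recent survey.

We are not aware of an earlier statement of Lemma~\ref{lem:key}, but its
ingredients are familiar. Summing over all change points is standard for the
Shiryaev--Roberts procedure \cite{pt}, and square roots of likelihood ratios
are a basic tool in estimation theory \cite{ih}. The other three lemmas are
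known arguments, which we prove in the form needed. Lemma~\ref{lem:arl} is the
Shiryaev--Roberts bound on false alarms \cite{pollak,fs}.
Lemma~\ref{lem:passage} applies the potential of the variable drift theorem of
Mitavskiy, Rowe and Cannings and of Johannsen (see \cite{lengler}) to truncated
increments. Lemma~\ref{lem:proj} is Csisz\'ar's projection inequality
\cite{csiszar}; it appears as Lemma~1 in \cite{sunzou} and is used for robust
detection in \cite{xlv}.

\section{Problem Formulation}\label{sec:model}

There are $n$ sensors, of which $n_k\ge1$ have type $k\in\{1,\dots,K\}$. A
sensor of type $k$ has the known density $p_{1,k}$ when it is affected and
$p_{0,k}$ otherwise. From an unknown time $\nu\ge1$ on, exactly one sensor is
affected at each time $t$. Its type is $S[t]$, and $S[t]=0$ for $t<\nu$.

Let $\mathcal S_{n,0}$ be the set of assignments of the $n$ unaffected
densities to the $n$ positions of the data vector. For $k\ge1$, define
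$\mathcal S_{n,k}$ in the same way, with one copy of $p_{0,k}$ replaced by
$p_{1,k}$. A label $\sigma\in\mathcal S_{n,k}$ determines a product density
$\mP^k_\sigma$. The observed vectors $X^n[t]$ are independent, and $X^n[t]$ has
density $\mP^{S[t]}_{\sigma_t}$. The trajectory $S=(S[t])$ and the labels
$\Omega=(\sigma_t)$ are deterministic and unknown. Write $\mP^{S,\nu}_\Omega$
for the resulting law, $\mP^\infty_\Omega$ for the law with no change, and
$\cF_t$ for the $\sigma$-field generated by $X^n[1],\dots,X^n[t]$.

For a stopping time $\tau\ge1$, the worst-case average detection delay and run
length are
\begin{align*}
\WADD_d(\tau)&=\sup_{\nu,S,\Omega}\operatorname{ess\,sup}
\mE^{S,\nu}_\Omega\big[(\tau-\nu)^+\mid\cF_{\nu-1}\big],
&\WARL(\tau)&=\inf_\Omega\mE^\infty_\Omega[\tau].
\end{align*}
The static delay $\WADD_s$ restricts the supremum to trajectories that are
constant from $\nu$ on. For $\gamma>1$, let $J_s(\gamma)$ and $J_d(\gamma)$ be
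the infima of $\WADD_s(\tau)$ and $\WADD_d(\tau)$ subject to
$\WARL(\tau)\ge\gamma$. An algorithm that meets this constraint is first-order
optimal if the ratio of its delay to the infimum tends to $1$ as
$\gamma\to\infty$. It is second-order optimal if their difference is $O(1)$.

For $0\le k\le K$ and a probability vector $\beta=(\beta_1,\dots,\beta_K)$,
define
\[
q_k=\frac1{|\mathcal S_{n,k}|}\sum_{\sigma\in\mathcal S_{n,k}}\mP^k_\sigma,
\qquad q_\beta=\sum_{k=1}^K\beta_kq_k,\qquad
\ell_\beta=\log\frac{q_\beta}{q_0},\qquad
Z^\beta_{j,t}=\sum_{i=j}^t\ell_\beta(X^n[i]),
\]
where an empty sum is $0$, and
\[
I_\beta=D(q_\beta\|q_0),\qquad \rho_\beta=\int\sqrt{q_\beta q_0},\qquad
\kappa_\beta=\frac{1+\rho_\beta}{1-\rho_\beta}.
\]
An index $k\ge1$ in place of $\beta$ stands for the $k$-th unit vector, and
$\tE^k$ denotes expectation for one vector with density $q_k$. If $I_\beta>0$,
then $\rho_\beta<1$ and $\kappa_\beta<\infty$. Also
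$\int q_\beta\ell_\beta^-\le\int q_\beta e^{-\ell_\beta}\le1$, so $\ell_\beta$
is integrable under $q_\beta$ whenever $I_\beta<\infty$.

Let $\tP^{\beta,\nu}$ be the law under which the vectors are independent, with
density $q_0$ before $\nu$ and $q_\beta$ from $\nu$ on. Let $\tP^\infty$ be the
law under which all have density $q_0$. The labels enter our proofs only
through two facts, verified in Appendix~\ref{app:labels}.

\emph{Symmetry.} The joint law of the variables $\ell_\beta(X^n)$ is the same
under every $\mP^k_\sigma$, $\sigma\in\mathcal S_{n,k}$, as under $q_k$.

\emph{Averaging.} For every $\tau$, every $\beta$, and every $\nu$ with
$\tP^\infty(\tau\ge\nu)>0$,
\begin{equation}\label{eq:avg}
\tE^\infty[\tau]\ge\WARL(\tau),\qquad
\tE^{\beta,\nu}[\tau-\nu\mid\tau\ge\nu]\le\WADD_d(\tau).
\end{equation}
If $\beta$ is a unit vector, $\WADD_d$ can be replaced by $\WADD_s$.

\section{Static Anomaly}

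Let $I^*=\min_{1\le k\le K}I_k$. In this section we assume $0<I^*<\infty$.

\subsection{Universal Lower Bound on WADD}

The following lemma is the core of the paper. It says that a rule with a long
run length must, for some change point, wait until the likelihood ratio is
comparable to that run length.

\begin{lemma}\label{lem:key}
Let $0<I_\beta<\infty$, and let $\tau$ be a bounded stopping time. There is a
$\nu$ with $\tP^\infty(\tau\ge\nu)>0$ such that
\begin{equation}\label{eq:key}
\tE^{\beta,\nu}\Big[e^{-Z^\beta_{\nu,\tau}/2}\,\Big|\,\tau\ge\nu\Big]
\le\sqrt{\kappa_\beta\big/\tE^\infty[\tau]}.
\end{equation}
\end{lemma}

Jensen's inequality and Wald's identity turn this into a bound on the delay.

\begin{theorem}\label{thm:1}
For every $\gamma>1$ and every $k$ with $I_k=I^*$,
\[
J_s(\gamma)\ge\frac{\log\gamma-\log\kappa_k}{I^*}-1.
\]
\end{theorem}

Lemma~\ref{lem:key} and Theorem~\ref{thm:1} are proved in
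Appendix~\ref{app:lower}.

\subsection{Generalized Mixture CuSum Algorithm}

The generalized mixture CuSum of \cite{sunzou} is
\[
T_G=\inf\Big\{t\ge1:\max_{1\le k\le K}\max_{1\le j\le t}Z^k_{j,t}\ge b\Big\},
\qquad b=\log(K\gamma).
\]

\begin{theorem}\label{thm:2}
1) $\WARL(T_G)\ge\gamma$. 2) As $\gamma\to\infty$,
$\WADD_s(T_G)\le\log\gamma/I^*+o(\log\gamma)$. The remainder can be replaced by
$O(1)$ if and only if
\begin{equation}\label{eq:ms}
\tE^k\big[(\ell_k^+)^2\big]<\infty\quad\text{for every $k$ with }I_k=I^*.
\end{equation}
\end{theorem}

The bounds are proved in Appendix~\ref{app:upper}, and the necessity of
\eqref{eq:ms} in Appendix~\ref{app:heavy}. Thus the $O(1)$ bound of
\cite[Theorem~2]{sunzou} is recovered in every case in which it is true.
Condition \eqref{eq:ms} always holds on finite alphabets, but it can fail in
general. For example, let $n=K=1$, let $p_{1,1}(x)\propto x^{-3}$ and
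$p_{0,1}(x)=e^{-x}p_{1,1}(x)$ for integers $x\ge1$, and put the remaining mass
of $p_{0,1}$ at $0$.

\begin{theorem}\label{thm:3}
$T_G$ is second-order asymptotically optimal:
$\WADD_s(T_G)-J_s(\gamma)=O(1)$.
\end{theorem}
\begin{proof}
Under \eqref{eq:ms}, subtract the bound of Theorem~\ref{thm:1} from that of
Theorem~\ref{thm:2}. A second application of Lemma~\ref{lem:key}, in
Appendix~\ref{app:heavy}, removes this condition.
\end{proof}

\section{Quickest Dynamic Anomaly Detection}

Let $\beta^*$ be any minimizer of $I_\beta$; one exists by lower semicontinuity
of the KL divergence. In this section we assume that $I_{\beta^*}>0$ and that
every $I_k$ is finite. Both assumptions are implicit in \cite{sunzou}.
Finiteness cannot be dropped: for two sensors with disjoint alphabets and
$I_1<\infty=I_2$, we get $\beta^*=(1,0)$, and the algorithm below does not
react to an anomaly at the second sensor.

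\subsection{Universal Lower Bound on WADD}

\begin{theorem}\label{thm:4}
For every $\gamma>1$,
\[
J_d(\gamma)\ge\frac{\log\gamma-\log\kappa_{\beta^*}}{I_{\beta^*}}-1.
\]
\end{theorem}

This is proved together with Theorem~\ref{thm:1} in Appendix~\ref{app:lower}.

\subsection{Weighted Mixture CuSum}

The weighted mixture CuSum of \cite{sunzou} is
\[
T_{\beta^*}=\inf\Big\{t\ge1:\max_{1\le j\le t}Z^{\beta^*}_{j,t}\ge b\Big\},
\qquad b=\log\gamma.
\]
Including the empty sum in the maximum, as in \cite{sunzou}, gives the same
stopping time because $b>0$. The choice of $\beta^*$ guarantees enough drift
wherever the anomaly is.

\begin{lemma}\label{lem:proj}
For $1\le k\le K$, we have $I_{\beta^*}\le\tE^k[\ell_{\beta^*}]<\infty$.
\end{lemma}

\begin{theorem}\label{thm:5}
1) $\WARL(T_{\beta^*})\ge\gamma$. 2) As $\gamma\to\infty$,
$\WADD_d(T_{\beta^*})\le\log\gamma/I_{\beta^*}+o(\log\gamma)$. The remainder
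can be replaced by $O(1)$ if
\begin{equation}\label{eq:md}
\max_{1\le k\le K}\tE^k\big[(\ell_{\beta^*}^+)^2\big]<\infty.
\end{equation}
\end{theorem}

Lemma~\ref{lem:proj} and Theorem~\ref{thm:5} are proved in
Appendix~\ref{app:dynamic}. Condition \eqref{eq:md} is implied by the
assumption $\max_k\tE^k[\ell_{\beta^*}^2]<\infty$ under which the first-order
bound is derived in \cite{sunzou}.

\begin{theorem}\label{thm:6}
$T_{\beta^*}$ is first-order asymptotically optimal. Under \eqref{eq:md}, it is
second-order asymptotically optimal.
\end{theorem}
\begin{proof}
Compare the bounds of Theorems~\ref{thm:4} and~\ref{thm:5}.
\end{proof}

\section{Conclusion}

We proved the optimality of both mixture CuSum algorithms with one lower bound,
one false alarm bound and one passage time bound, together with the projection
inequality in the dynamic case. Lemma~\ref{lem:key} does not use the structure
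of the network, so it also gives Lorden's classical lower bound with an
explicit constant remainder. We did not determine the best constants, or
whether $T_{\beta^*}$ remains second-order optimal when \eqref{eq:md} fails.

\appendices

\section{Symmetry and Averaging}\label{app:labels}

Permutations of the $n$ positions act transitively on each $\mathcal S_{n,k}$.
Hence each $q_k$, and so each $\ell_\beta$, is a symmetric function. A
symmetric function has the same law under all $\mP^k_\sigma$, and therefore
under their average $q_k$. This proves symmetry.

For averaging, we may assume that the delay is finite. The variable
$(\tau-\nu)^+$ vanishes outside the event $\{\tau\ge\nu\}\in\cF_{\nu-1}$. So,
for every choice of trajectory and labels,
\[
\mE^\infty_\Omega[\tau]\ge\WARL(\tau),\qquad
\mE^{S,\nu}_\Omega[(\tau-\nu)^+]\le\WADD_d(\tau)\,\mP^{S,\nu}_\Omega(\tau\ge\nu).
\]
Independently over time, draw $S[t]$ from $\beta$ for $t\ge\nu$, and draw
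$\sigma_t$ uniformly from $\mathcal S_{n,S[t]}$ for all $t$. The averaged laws
are $\tP^\infty$ and $\tP^{\beta,\nu}$. Integrating the two inequalities gives
\eqref{eq:avg}. If $\beta$ is a unit vector, only static trajectories are drawn.

\section{Proofs of Lemma~\ref{lem:key} and Theorems~\ref{thm:1}
and~\ref{thm:4}}\label{app:lower}

We omit the index $\beta$ on $Z$, $\rho$ and $\kappa$. Under $\tP^\infty$, the
process $(e^{Z_{j,t}})_{t\ge j-1}$ is a nonnegative supermartingale that starts
at $1$. So, for every $\beta$ and every bounded $\tau$,
\begin{equation}\label{eq:os}
\tE^\infty\big[e^{Z_{j,\tau}}\mid\cF_{j-1}\big]\le1\quad\text{on }\{\tau\ge j\}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Put
\[
a_j=\tP^\infty(\tau\ge j),\qquad A=\sum_{j\ge1}a_j=\tE^\infty[\tau],\qquad
U_j=\ind_{\{\tau\ge j\}}e^{Z_{j,\tau}/2}.
\]
For $i\le j$, we have
$U_iU_j=\ind_{\{\tau\ge j\}}e^{Z_{i,j-1}/2}e^{Z_{j,\tau}}$. By \eqref{eq:os},
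the inclusion $\{\tau\ge j\}\subseteq\{\tau\ge i\}\in\cF_{i-1}$, and
independence,
\[
\tE^\infty[U_iU_j]\le
\tE^\infty\big[\ind_{\{\tau\ge i\}}e^{Z_{i,j-1}/2}\big]=a_i\rho^{\,j-i}.
\]
The Cauchy--Schwarz inequality now gives
\[
\Big(\sum_j\tE^\infty[U_j]\Big)^2\le\tE^\infty\Big[\Big(\sum_jU_j\Big)^2\Big]
\le\sum_ia_i(1+2\rho+2\rho^2+\cdots)=\kappa A.
\]
Thus $\sum_j\tE^\infty[U_j]\le\sqrt{\kappa/A}\,\sum_ja_j$, and some $\nu$ with
$a_\nu>0$ satisfies $\tE^\infty[U_\nu]\le a_\nu\sqrt{\kappa/A}$. For $t\ge\nu$,
the density of $\tP^{\beta,\nu}$ with respect to $\tP^\infty$ on $\cF_t$ is
$e^{Z_{\nu,t}}$. Splitting on the value of $\tau$, we get
$\tE^\infty[U_\nu]=\tE^{\beta,\nu}[\ind_{\{\tau\ge\nu\}}e^{-Z_{\nu,\tau}/2}]$.
Since $\tP^{\beta,\nu}(\tau\ge\nu)=a_\nu$, this is \eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:1} and~\ref{thm:4}]
For bounded $\tau$, take $\nu$ from Lemma~\ref{lem:key}. Jensen's inequality,
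Wald's identity and \eqref{eq:avg} give, in this order,
\[
\log\frac{\tE^\infty[\tau]}{\kappa}
\le\tE^{\beta,\nu}[Z_{\nu,\tau}\mid\tau\ge\nu]
=I_\beta\,\tE^{\beta,\nu}[\tau-\nu+1\mid\tau\ge\nu]
\le I_\beta\big(\WADD_d(\tau)+1\big).
\]
For general $\tau$, apply this to $\tau\wedge m$, whose delay is no larger, and
let $m\to\infty$. Since $\tE^\infty[\tau]\ge\WARL(\tau)\ge\gamma$, the choice
$\beta=\beta^*$ gives Theorem~\ref{thm:4}. The $k$-th unit vector, for which
$\WADD_s$ may be used, gives Theorem~\ref{thm:1}.
\end{proof}

\section{Proof of the Bounds in Theorem~\ref{thm:2}}\label{app:upper}

\begin{lemma}\label{lem:arl}
Let $B$ be a finite set of weight vectors, and let $T$ be the first $t$ such
that $Z^\beta_{j,t}\ge b$ for some $\beta\in B$ and $j\le t$. Then
$\WARL(T)\ge e^b/|B|$.
\end{lemma}
\begin{proof}
By symmetry, $\WARL(T)=\tE^\infty[T]$, which we may assume finite. With
$\tau=T\wedge m$, \eqref{eq:os} gives
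\[
e^b\,\tP^\infty(T\le m)\le\sum_{\beta\in B}\sum_{j\ge1}
\tE^\infty\big[\ind_{\{\tau\ge j\}}e^{Z^\beta_{j,\tau}}\big]
\le|B|\,\tE^\infty[T].
\]
Let $m\to\infty$.
\end{proof}

\begin{lemma}\label{lem:passage}
Let $0<I<\infty$, and let $\mathcal L$ be a finite set of laws on
$(-\infty,\infty]$, each satisfying $\mE[Y^-]<\infty$ and $\mE[Y]\ge I$. Let
$Y_1,Y_2,\dots$ be independent with laws in $\mathcal L$, and let
$N_b=\inf\{t:Y_1+\dots+Y_t\ge b\}$ for $b>0$. Uniformly over such sequences:
\begin{enumerate}
\item $\mE[N_b]\le2(b+M)/I$ for all $b>0$, where $M$ is a constant;
\item $\mE[N_b]\le b/I+o(b)$ as $b\to\infty$;
\item $\mE[N_b]\le b/I+O(1)$ if every law in $\mathcal L$ has
$\mE[(Y^+)^2]<\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $h(y)=I\wedge\min_{\mathcal L}\mE[Y\wedge y]$. This function is continuous
and nondecreasing, and tends to $I$. Choose $M>0$ with $h(M)\ge I/2$, and put
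\[
f(x)=\int_0^{x^+}\frac{dy}{h(y\vee M)}.
\]
Then $f\ge0$, and $f$ is concave on $[0,\infty)$. For $x>M$, its tangent at $x$
gives
\[
f(x-Y)=f\big((x-Y)^+\big)\le f(x)-\frac{Y\wedge x}{h(x)},
\qquad\text{so}\qquad\mE[f(x-Y)]\le f(x)-1.
\]
The process $x_t=b+M-Y_1-\dots-Y_t$ exceeds $M$ for $t<N_b$. Hence
$\mE[f(x_{(t+1)\wedge N_b})]\le\mE[f(x_{t\wedge N_b})]-\mP(N_b>t)$. Summing
over $t\ge0$,
\[
\mE[N_b]\le f(b+M)\le\frac{2M}{I}+\int_M^{b+M}\frac{dy}{h(y)}.
\]
Parts 1 and 2 follow from $h\ge I/2$ on $[M,\infty)$ and $h\to I$. For part 3,
note that for $y\ge M$,
\[
\frac1{h(y)}-\frac1I\le\frac{2(I-h(y))}{I^2}
\le\frac2{I^2}\sum_{\mathcal L}\mE[(Y-y)^+],
\]
and that $\int_0^\infty\mE[(Y-y)^+]\,dy=\frac12\mE[(Y^+)^2]$.
\end{proof}

Part 1 of Theorem~\ref{thm:2} is Lemma~\ref{lem:arl} with $B$ the set of unit
vectors. For part 2, let $u_k(b)=\mE[N_b]$ for i.i.d.\ increments distributed
as $\ell_k$ under $q_k$. Suppose that type $k$ is affected from time $\nu$ on.
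By symmetry, whatever the labels, the variables $Y_t=\ell_k(X^n[\nu+t-1])$ are
such increments, and they are independent of $\cF_{\nu-1}$. Since $T_G$ has
stopped by the time $Z^k_{\nu,t}$ reaches $b$, we have $(T_G-\nu)^+\le N_b$.
Therefore
\begin{equation}\label{eq:u}
\WADD_s(T_G)\le\max_ku_k(b),\qquad b=\log(K\gamma).
\end{equation}
If $I_k>I^*$, part 2 of Lemma~\ref{lem:passage} with any $I\in(I^*,I_k)$ gives
$u_k(b)\le b/I^*$ for large $b$. If $I_k=I^*$, the lemma gives
$u_k(b)\le b/I^*+o(b)$, and $u_k(b)\le b/I^*+O(1)$ under \eqref{eq:ms}.\qed

\section{Proofs of Lemma~\ref{lem:proj} and
Theorem~\ref{thm:5}}\label{app:dynamic}

\begin{proof}[Proof of Lemma~\ref{lem:proj}]
Write $q=q_{\beta^*}$ and $r_\epsilon=(1-\epsilon)q+\epsilon q_k$ for
$0<\epsilon<1$. By convexity, $D(r_\epsilon\|q_0)<\infty$. So
$\log(r_\epsilon/q_0)$ is integrable under $r_\epsilon$, and hence under $q$
and $q_k$. By the minimality of $\beta^*$,
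\[
I_{\beta^*}\le D(r_\epsilon\|q_0)
=(1-\epsilon)\big(I_{\beta^*}-D(q\|r_\epsilon)\big)
+\epsilon\,\tE^k\Big[\log\frac{r_\epsilon}{q_0}\Big].
\]
Since $D(q\|r_\epsilon)\ge0$ and $r_\epsilon\le q+\epsilon q_k$, it follows
that $I_{\beta^*}\le\tE^k[\log((q+\epsilon q_k)/q_0)]$. As
$\epsilon\downarrow0$, the integrand decreases to $\ell_{\beta^*}$, and it is
bounded above by the integrable function $\log(2r_{1/2}/q_0)$. Monotone
convergence completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:5}]
Part 1 is Lemma~\ref{lem:arl} with $B=\{\beta^*\}$. For part 2, fix $\nu$, $S$
and $\Omega$. The variables $Y_t=\ell_{\beta^*}(X^n[\nu+t-1])$ are independent
of each other and of $\cF_{\nu-1}$. By symmetry, each has one of the $K$ laws
of $\ell_{\beta^*}$ under $q_1,\dots,q_K$. By Lemma~\ref{lem:proj}, these laws
are integrable with mean at least $I_{\beta^*}$. Since
$(T_{\beta^*}-\nu)^+\le N_b$, Lemma~\ref{lem:passage} gives both bounds,
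uniformly in $\nu$, $S$ and $\Omega$.
\end{proof}

\section{The Static Case Without Second Moments}\label{app:heavy}

This appendix is needed only when \eqref{eq:ms} fails. Fix $k$ with $I_k=I^*$,
and let $b=\log(K\gamma)$. We claim that
\begin{equation}\label{eq:compare}
u_k(b)\le J_s(\gamma)+O(1).
\end{equation}
Let $\WARL(\tau)\ge\gamma$. Truncation does not increase the delay, so it
suffices to consider bounded $\tau$ with $\tE^\infty[\tau]\ge\gamma/2$. Take
$\nu$ from Lemma~\ref{lem:key}, and work under
$\tP^{k,\nu}(\,\cdot\mid\tau\ge\nu)$. Under this law, the vectors from time
$\nu$ on are i.i.d.\ with density $q_k$. Since $x^+\le e^{x/2}$, \eqref{eq:key}
shows that the shortfall $G=(b-Z^k_{\nu,\tau})^+$ has mean at most
$\sqrt{2K\kappa_k}$. By the strong Markov property and part 1 of
Lemma~\ref{lem:passage}, the walk $Z^k_{\nu,t}$ needs on average at most
$2(G+M)/I^*$ steps after $\tau$ to reach $b$. With \eqref{eq:avg}, this gives
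\[
u_k(b)\le\WADD_s(\tau)+1+\frac{2(\sqrt{2K\kappa_k}+M)}{I^*},
\]
which proves \eqref{eq:compare}. If instead $I_k>I^*$, then \eqref{eq:compare}
follows from $u_k(b)\le b/I^*$ for large $b$ and Theorem~\ref{thm:1}. Together,
\eqref{eq:u} and \eqref{eq:compare} prove Theorem~\ref{thm:3}.

Finally, suppose that $I_k=I^*$ and $\tE^k[(\ell_k^+)^2]=\infty$. By Wald's
identity, $I^*u_k(b)-b$ is the mean of the overshoot
$R_b=Y_1+\dots+Y_{N_b}-b$. We integrate over $b$, as in \cite{lorden70}. The
strict ascending ladder heights $H_i$ of the walk are i.i.d., and
$Y_1^+\le H_1\le1+R_1$. So $\mE[H_1]<\infty$ and $\mE[H_1^2]=\infty$. Between
consecutive ladder points $R_b$ decreases with slope $-1$ to $0$, which gives
\[
\frac1c\int_0^cR_b\,db\ge\frac1{2c}\sum_{i:\,H_1+\dots+H_i\le c}H_i^2.
\]
By the strong law of large numbers, the right side tends to infinity almost
surely as $c\to\infty$. By Fatou's lemma, the locally bounded function
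$u_k(b)-b/I^*$ is unbounded above as $b\to\infty$. By \eqref{eq:compare}, so is
$J_s(\gamma)-\log\gamma/I^*$. Hence no algorithm that meets the false alarm
constraint has delay at most $\log\gamma/I^*+O(1)$, and \eqref{eq:ms} is
necessary in Theorem~\ref{thm:2}.\qed

\begin{thebibliography}{99}

\bibitem{sunzou} Z.~Sun and S.~Zou, ``Quickest anomaly detection in sensor
networks with unlabeled samples,'' arXiv:2209.01525, 2022.

\bibitem{chenwang} W.-N. Chen and I.-H. Wang, ``Anonymous heterogeneous
distributed detection: Optimal decision rules, error exponents, and the price
of anonymity,'' \emph{IEEE Trans. Inform. Theory}, vol.~65, no.~11,
pp.~7390--7406, 2019.

\bibitem{szzl} Z.~Sun, S.~Zou, R.~Zhang, and Q.~Li, ``Quickest change detection
in anonymous heterogeneous sensor networks,'' \emph{IEEE Trans. Signal Proc.},
vol.~70, pp.~1041--1055, 2022.

\bibitem{rmv} G.~Rovatsos, G.~V. Moustakides, and V.~V. Veeravalli, ``Quickest
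detection of moving anomalies in sensor networks,'' \emph{IEEE J. Sel. Areas
Inf. Theory}, vol.~2, no.~2, pp.~762--773, 2021.

\bibitem{lorden71} G.~Lorden, ``Procedures for reacting to a change in
distribution,'' \emph{Ann. Math. Statist.}, vol.~42, no.~6, pp.~1897--1908,
1971.

\bibitem{lai} T.~L. Lai, ``Information bounds and quick detection of parameter
changes in stochastic systems,'' \emph{IEEE Trans. Inform. Theory}, vol.~44,
no.~7, pp.~2917--2929, 1998.

\bibitem{ramramdas} A.~Ram and A.~Ramdas, ``Asymptotically optimal sequential
change detection for bounded means,'' arXiv:2602.05272, 2026.

\bibitem{fs} G.~Fellouris and G.~Sokolov, ``Second-order asymptotic optimality
in multisensor sequential change detection,'' \emph{IEEE Trans. Inform.
Theory}, vol.~62, no.~6, pp.~3662--3675, 2016.

\bibitem{moustakides} G.~V. Moustakides, ``Optimal stopping times for detecting
changes in distributions,'' \emph{Ann. Statist.}, vol.~14, no.~4,
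pp.~1379--1387, 1986.

\bibitem{survey} T.~Halme and V.~Koivunen, ``Multi-stream quickest change
detection: Foundations and recent advances,'' arXiv:2604.18008, 2026.

\bibitem{pt} M.~Pollak and A.~G. Tartakovsky, ``Optimality properties of the
Shiryaev--Roberts procedure,'' \emph{Statist. Sinica}, vol.~19,
pp.~1729--1739, 2009.

\bibitem{ih} I.~A. Ibragimov and R.~Z. Has'minskii, \emph{Statistical
Estimation: Asymptotic Theory}. Springer, 1981.

\bibitem{pollak} M.~Pollak, ``Average run lengths of an optimal method of
detecting a change in distribution,'' \emph{Ann. Statist.}, vol.~15, no.~2,
pp.~749--779, 1987.

\bibitem{lengler} J.~Lengler, ``Drift analysis,'' arXiv:1712.00964, 2017.

\bibitem{csiszar} I.~Csisz\'ar, ``$I$-divergence geometry of probability
distributions and minimization problems,'' \emph{Ann. Probab.}, vol.~3, no.~1,
pp.~146--158, 1975.

\bibitem{xlv} L.~Xie, Y.~Liang, and V.~V. Veeravalli, ``Distributionally robust
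quickest change detection using Wasserstein uncertainty sets,''
arXiv:2309.16171, 2023.

\bibitem{lorden70} G.~Lorden, ``On excess over the boundary,'' \emph{Ann. Math.
Statist.}, vol.~41, no.~2, pp.~520--527, 1970.

\end{thebibliography}
\end{document}
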